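\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}

\title{The Matrix--Vector Cost of Well-Conditioned\\ Linear Systems in General Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many products with $A$ and $A^T$ are needed to solve $Ax=b$ when $A$ has condition number at most $\kappa$ in a given norm. If the norm is within a factor $d$ of the Euclidean norm, conjugate gradients reach relative error $\epsilon$ with $O(\kappa d^2\log(d/\epsilon))$ products. For $\kappa\ge2^{10}$ and $\epsilon\le10^{-3}$, we construct such norms in which $\Omega(\kappa d^2\log(1/\epsilon))$ products are necessary. This holds for randomized methods in sufficiently high dimension, and for deterministic methods in polynomial dimension. In particular, for some norm on $\R^m$, deterministic methods need $\Omega(\sqrt m/\log m)$ products even when $\kappa$ and $\epsilon$ are absolute constants. In the $\ell_1$ and $\ell_\infty$ norms they need $\Omega(\kappa\log m)$ products when $625\le\kappa\le m^{1/7}$. For rectangular systems in suitable norms, and any fixed $1\le\alpha<\kappa$, even randomized methods need $\Omega((m/\log m)^{1/5})$ products to minimize the residual, or the norm of the solution, within a factor $\alpha$.
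\end{abstract}

\section{Introduction}\label{sec:intro}

Consider the linear system
\begin{equation}\label{eq:ls}
Ax=b .
\end{equation}
Except in Section~\ref{ssec:general}, $A$ is a nonsingular $m\times m$ matrix and $x^*=A^{-1}b$. Large systems are commonly solved by iterations that use $A$ only through products $Aq$ and $A^Tq$. The number of products is then bounded in terms of the condition number $\kappa(A)=\|A\|\,\|A^{-1}\|$, which depends on the choice of a norm.

For the Euclidean norm the theory is complete. If $\kappa(A)\le\kappa$, the conjugate gradient method (CG) on the normal equations reaches accuracy $\epsilon$ with $O(\kappa\log(1/\epsilon))$ products in every dimension. Its optimality among deterministic methods is classical \cite{NY,Nem}. Derezi\'nski, Epperly and Meyer \cite{DEM} recently proved that randomized methods can do no better; see also \cite{Shamir}.

In other norms the known guarantees involve more than the condition number. Chae and Walker \cite{CW}, who sought an iteration with guaranteed convergence for arbitrary systems, analyzed the EM algorithm in $\ell_1$. For a column-stochastic matrix and a positive probability vector $x^*$, they showed that the Kullback--Leibler error eventually contracts by a factor $1-\delta$ at each step, where
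\[
\delta=\frac{\min_jx_j^*}{3\|A^{-1}\|_1^2}\le\frac1{3m\,\kappa(A)^2}.
\]
Sherman \cite{Sh16} pointed out that no black-box solver with a geometric rate independent of the dimension was known for non-Euclidean minimum-norm problems. He developed a framework for arbitrary norms and obtained $O(\kappa^2\log m\log(1/\epsilon))$ iterations for residual $\epsilon$ in $\ell_1$ and $\ell_\infty$. Iterations of Landweber type in Banach spaces \cite{SLS} require smoothness and uniform convexity of the norm. It is natural to ask whether these extra factors and hypotheses are needed, or whether good conditioning in a known norm is enough for fast convergence.

One approach works in every norm. We say that a norm has \emph{distortion at most $d$} if
\begin{equation}\label{eq:dist}
\|x\|_2\le\|x\|\le d\|x\|_2\qquad\text{for all }x .
\end{equation}
The Euclidean condition number is then at most $\kappa d^2$, so CG attains
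\begin{equation}\label{eq:goal}
\|\hat x-x^*\|\le\epsilon\|x^*\|
\end{equation}
with $O(\kappa d^2\log(d/\epsilon))$ products. This discards all the geometry of the norm, and in $\ell_1$ it pays a factor $m$ where Sherman pays $\log m$.

In this paper we show that, in the worst case over norms, this approach is optimal. The results are as follows.
\begin{enumerate}
\item Let $\kappa\ge2^{10}$, $d\ge1$ and $\epsilon\le10^{-3}$. In some norm of distortion at most $d$, reaching \eqref{eq:goal} takes $\Omega(\kappa d^2\log(1/\epsilon))$ products. This matches CG up to a constant factor when $\epsilon\le1/d$. For randomized methods the bound holds in all sufficiently high dimensions (Theorem~\ref{thm:rand}). Hence no method has, in all norms, a rate that depends on the condition number alone.
\item For deterministic methods the same bound already holds in dimension $\kappa d^4$, up to logarithmic factors (Theorem~\ref{thm:det}). Thus, for some norm on $\R^m$, systems with $\kappa(A)\le2^{10}$ require $\Omega(\sqrt m/\log m)$ products at accuracy $10^{-3}$.
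\item In $\ell_1$ and $\ell_\infty$, deterministic methods need $\Omega(\kappa\log m)$ products for relative error below $1/8$, provided that $625\le\kappa\le m^{1/7}$ (Theorem~\ref{thm:l1}).
\item Fix $1\le\alpha<\kappa$. For rectangular systems in suitable norms, randomized methods need $\Omega((m/\log m)^{1/5})$ products to minimize the residual, or the norm of the solution, within a factor $\alpha$ (Theorem~\ref{thm:rect}).
\end{enumerate}
Earlier non-Euclidean lower bounds concern convex functions given by a local oracle \cite{NY,GN}, or the dependence on the accuracy for matrix games and linear programs \cite{KS,WF,DK}. As far as we know, none of them gives a cost that grows with the dimension for square systems with fixed condition number and fixed accuracy.

As in \cite{NY,Nem}, we hide a banded matrix in a basis that is revealed gradually. Two new difficulties arise. First, the inverse of a banded matrix that is well conditioned in $\ell_2$ decays quickly away from the diagonal \cite{DMS}. We construct a norm in which this decay fails, although truncating a vector is a bounded operation. Second, a non-Euclidean norm is not invariant under rotations, and it must be fixed before the method runs. We therefore build exponentially many possible bases into the norm, as the branches of a tree. This step borrows from the James tree space \cite{James} and from Gluskin's random norms \cite{Gluskin}. For randomized methods we adapt the information argument of Simchowitz, El Alaoui and Recht \cite{SER}.

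Section~\ref{sec:main} contains the lower bounds. Section~\ref{sec:comp} compares them with the cost of iterative methods, and Section~\ref{sec:disc} discusses their scope.

\subsection*{Notation}
The $\ell_q$ norm is $\|\cdot\|_q$, and operator norms carry the subscript of the corresponding vector norm. The standard basis vectors are $e_1,e_2,\ldots$, and $P_s$ is the projection onto the first $s$ coordinates. The letters $c$ and $C$, when they denote constants, are positive and absolute unless stated otherwise. We assume $m\ge2$.

A \emph{method with $T$ products} knows the norm, $b$, $\kappa$ and $\epsilon$. It chooses $q_1,\ldots,q_T$ adaptively, receives its choice of $Aq_t$ or $A^Tq_t$ at step $t$, and returns a vector $\hat x$. Arithmetic is exact and all other computation is free. Randomized methods are assumed to be measurable.

When $N=wn$, we split the coordinates of $\R^N$ into $n$ consecutive \emph{levels} of size $w$. The projection $R_t=I-P_{wt}$ removes the first $t$ levels. A matrix is \emph{banded} if it is block tridiagonal with respect to the levels. Finally, $L_\gamma$ is the $n\times n$ matrix with $1$ on the diagonal and $-\gamma$ on the subdiagonal.

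\section{Lower bounds for well-conditioned systems}\label{sec:main}

\subsection{A banded system with a slowly decaying solution}

\begin{lemma}\label{lem:band}
Let $\rho\ge2$, $d\ge1$, $K=\rho^2d^2/2$, $w=2\lceil\log_2d\rceil+1$ and $N=wn$. There are a norm $\|\cdot\|_E$ on $\R^N$ and a banded matrix $G$ such that
\begin{enumerate}
\item[(a)] $\|z\|_2\le\|z\|_E\le d\|z\|_2$ and $\|P_sz\|_E\le2\|z\|_E$ for all $z$ and $s$;
\item[(b)] $\|G\|_E\le\rho$ and $\|G^{-1}\|_E\le\rho$;
\item[(c)] $z^*=G^{-1}e_1$ satisfies $\|R_tz^*\|_2\ge\frac12e^{-2t/K}\|z^*\|_E$ for $0\le t\le n-K$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\gamma=1-1/K$ and $L=L_\gamma$, and note that $K\ge2d^2$. The entries of $L^{-1}$ are $\gamma^{i-j}$ for $i\ge j$. Hence $\|L\|_2\le2$, $\|L^{-1}\|_2\le K$, and every row and column of $L^{-1}$ has Euclidean norm at most $\sqrt K$. The following two norms on $\R^n$ therefore have distortion at most $d$:
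\begin{align*}
\|x\|_{\rm in}&=\max\Big\{\|x\|_2,\ d\|x\|_\infty,\ \frac d2\|Lx\|_2\Big\},\\
\|r\|_{\rm out}&=\max\Big\{\frac dK\|L^{-1}r\|_2,\ \frac d{\sqrt K}\|L^{-1}r\|_\infty,\ \|r\|_2\Big\}.
\end{align*}
For $1\le s<n$ and $r=Lx$,
\[
LP_sx=P_sLx-\gamma x_se_{s+1},\qquad
L^{-1}P_sr=P_sx+x_s\sum_{i>s}\gamma^{i-s}e_i .
\]
The first vector has Euclidean norm at most $\|Lx\|_2+\|x\|_\infty$. The second has Euclidean norm at most $\|x\|_2+\sqrt K\|x\|_\infty$, and maximum norm at most $\|x\|_\infty$. So $P_s$ has operator norm at most $2$ in both norms.

The three terms in $\|Lx\|_{\rm out}$ are those in $\|x\|_{\rm in}$ multiplied by $d/K\le K^{-1/2}\le2/d$. Thus $M=(\rho d/2)L$ satisfies
\begin{equation}\label{eq:M}
\rho^{-1}\|x\|_{\rm in}\le\|Mx\|_{\rm out}\le\rho\|x\|_{\rm in}.
\end{equation}
To have the same norm on both sides, we return from the second norm to the first in small steps. Let $h=\lceil\log_2d\rceil$ and, for $0\le j\le2h=w-1$, let
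\[
\|x\|_{(j)}=\max\big\{\min(1,2^{h-j})\|x\|_{\rm out},\ \min(1,2^{j-h})\|x\|_{\rm in}\big\}.
\]
Each of these norms satisfies (a). The first is $\|\cdot\|_{\rm out}$, the last is $\|\cdot\|_{\rm in}$, and consecutive ones agree within a factor $2$. For $z=(z^{(0)},\ldots,z^{(w-1)})$, with components in $\R^n$, define $\|z\|_E^2=\sum_j\|z^{(j)}\|_{(j)}^2$ and
\begin{equation}\label{eq:G}
Gz=(Mz^{(w-1)},z^{(0)},\ldots,z^{(w-2)}).
\end{equation}
Order the coordinates so that level $t$ is $(z_t^{(0)},\ldots,z_t^{(w-1)})$. Then $G$ is banded. Each $P_s$ truncates every component, which gives (a), and (b) follows from \eqref{eq:M} and $\rho\ge2$.

Only the last component of $z^*$ is nonzero, and it is a multiple of $x=(1,\gamma,\ldots,\gamma^{n-1})^T$. We have $\|x\|_{\rm in}\le\sqrt K$ and, for $t\le n-K$,
\[
\sum_{i>t}x_i^2\ge\gamma^{2t}\,\frac{1-e^{-2}}{1-\gamma^2}\ge\frac K4\gamma^{2t}.
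\]
Since $\gamma\ge e^{-2/K}$, this proves (c).
\end{proof}

\subsection{Hiding the system in a norm}

Consider the rooted tree in which every inner node has $J$ children and every \emph{branch}, that is, every path from the root to a leaf, has $N\ge2$ nodes. We attach a unit vector in $\R^m$ to each node. For a branch $\pi$, let $U_\pi$ be the $m\times N$ matrix of its vectors, starting from the root.

\begin{lemma}\label{lem:tree}
There is a constant $C_0$ with the following property. Let $0<\eta\le1$, $J\ge m^4$, $m\ge C_0\eta^{-2}N\log J$ and $\lambda=\frac14\log J$. Then the vectors can be chosen so that they span $\R^m$ and
\begin{enumerate}
\item[(a)] $\|U_{\pi'}^TU_\pi-P_s\|_2\le\eta$ whenever $\pi$ and $\pi'$ have exactly $s$ common nodes;
\item[(b)] if $u$ is the vector of a uniformly chosen child of any inner node, then
\[
\E\,(u^Tq)^2\le2/m,\qquad\E\exp\{\lambda(u^Tq)^2\}\le3\qquad\text{for all unit vectors }q.
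\]
\end{enumerate}
\end{lemma}

\begin{proof}
Choose the vectors independently and uniformly on the sphere. They span $\R^m$ almost surely. A matrix with $k\le m$ such columns has all its singular values within $(C\sqrt k+t)/\sqrt m$ of $1$, with probability at least $1-2e^{-ct^2}$ \cite[Theorem 5.58]{Ver}. Apply this to the distinct vectors of $\pi$ and $\pi'$, with $t$ a large multiple of $\sqrt{N\log J}$. There are at most $J^{2N}$ pairs of branches. For large $C_0$, with probability at least $3/4$, all the resulting Gram matrices $\Sigma$ satisfy $\|\Sigma-I\|_2\le\eta$. As $U_{\pi'}^TU_\pi-P_s$ is a submatrix of $\Sigma-I$, this gives (a).

For (b), consider the functions $m(u^Tq)^2$ and $\exp\{\lambda(u^Tq)^2\}$. Both take values in $[0,J^{1/4}]$ and are $J$-Lipschitz in $q$. The first has mean $1$ on the sphere. The second has mean at most $(1-2\lambda/m)^{-1/2}\le\sqrt2$, by comparison with Gaussian moments. For a fixed node and fixed $q$, Hoeffding's inequality shows that the average over the children exceeds the mean by $1/2$ with probability at most $e^{-\sqrt J/2}$. Take a union bound over the nodes and over a net of mesh $1/(4J)$ on the sphere. Then (b) fails with probability at most $2J^N(9J)^me^{-\sqrt J/2}$. This is below $1/4$ for large $C_0$, because $N\le m\le J^{1/4}$.
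\end{proof}

Taking $\pi'=\pi$ in (a) shows that $\|U_\pi\|_2^2\le2$. Now take $E$ and $G$ from Lemma~\ref{lem:band} and a tree with $\eta\le1/d$. Define a norm on $\R^m$ by
\begin{equation}\label{eq:norm}
\|x\|=\max\Big\{\|x\|_2,\ \frac12\max_\pi\|U_\pi^Tx\|_E\Big\}.
\end{equation}
It has distortion at most $d$. For an $m\times N$ matrix $V$ with nonzero orthogonal columns, put $V^+=(V^TV)^{-1}V^T$ and
\begin{equation}\label{eq:AV}
A_V=I+V(G-I)V^+,\qquad\text{so that}\qquad A_V^{-1}=I+V(G^{-1}-I)V^+ .
\end{equation}

\begin{lemma}\label{lem:cond}
If $V^TV=I$ and $\|V-U_\pi\|_2\le1/d$ for some branch $\pi$, then $\|Vz\|\le3\|z\|_E$ for all $z$, and $\|A_V^{\pm1}\|\le14\rho$.
\end{lemma}

\begin{proof}
For each branch $\pi'$ there is an $s$ with $\|U_{\pi'}^TV-P_s\|_2\le3/d$. By Lemma~\ref{lem:band}(a),
\[
\|U_{\pi'}^TVz\|_E\le\|P_sz\|_E+3\|z\|_2\le5\|z\|_E .
\]
Together with $\|Vz\|_2=\|z\|_2$, this gives the first claim. Also,
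\[
\|V^Tx\|_E\le\|U_\pi^Tx\|_E+\|x\|_2\le3\|x\|.
\]
Hence \eqref{eq:AV} gives $\|A_V^{\pm1}\|\le1+9(\rho+1)\le14\rho$.
\end{proof}

In the next two subsections we assume that
\begin{equation}\label{eq:par}
\kappa\ge2^{10},\qquad d\ge1,\qquad0<\epsilon\le10^{-3},\qquad
T=\lfloor2^{-12}\kappa d^2\log(1/\epsilon)\rfloor .
\end{equation}
We take $\rho=\sqrt\kappa/16$ and $n=5T$, and let $b$ be the vector at the root. Then $(14\rho)^2<\kappa$. Also $T=\lfloor(K/8)\log(1/\epsilon)\rfloor$, so that $T\ge1$, $K\le3T$ and $T+1\le n-K$. Writing $\zeta=\|z^*\|_E$, we obtain from Lemma~\ref{lem:band}(c) that
\begin{equation}\label{eq:tail}
\|R_{T+1}z^*\|_2\ge\frac{\epsilon^{1/4}}{2e}\,\zeta\ge30\epsilon\zeta .
\end{equation}

\subsection{Deterministic methods}

Against a deterministic method, $V$ can be built while the method runs. Algorithm~\ref{alg:adv} does this for any nonsingular banded $G$.

\begin{algorithm}[h]
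\caption{Answering a deterministic method}\label{alg:adv}
\begin{algorithmic}[1]
\State Choose the columns of $V$ in level $1$.
\For{$t=1,\ldots,T$}
\State Receive $q_t$.
\State Choose the columns in level $t+1$ orthogonal to $q_1,\ldots,q_t$.
\State Return $A_Vq_t$ or $A_V^Tq_t$, omitting the columns not yet chosen.
\EndFor
\State Receive $\hat x$, and choose the remaining columns orthogonal to $q_1,\ldots,q_T,\hat x$.
\end{algorithmic}
\end{algorithm}

Every column is also chosen orthogonal to the earlier columns. For the completed matrix $V$, the vectors $V^Tq_t$ and $V^+q_t$ vanish beyond level $t$. Since $G$ is banded, $A_Vq_t$ and $A_V^Tq_t$ involve only the first $t+1$ levels. So all the answers are correct for $A_V$, and the output of the method on this matrix satisfies
\begin{equation}\label{eq:blind}
R_{T+1}V^T\hat x=0 .
\end{equation}

\begin{theorem}\label{thm:det}
There is a constant $C$ such that the following holds under \eqref{eq:par} whenever $m/\log m\ge Cd^2T\log(2d)$. There are a norm on $\R^m$ of distortion at most $d$ and a vector $b$ such that every deterministic method with $T$ products violates \eqref{eq:goal} for some $A$ with $\kappa(A)\le\kappa$.
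\end{theorem}

\begin{proof}
Since $N=O(T\log(2d))$, Lemma~\ref{lem:tree} applies with $J=m^4$ and $\eta=1/d$. Use the norm \eqref{eq:norm}. We carry out Algorithm~\ref{alg:adv} while walking down the tree, in such a way that $V$ stays close to a branch. The walk is guided by a trace exponential, as in \cite{WX}.

Let $\tau=12N/m<1$, $u_1=v_1=b$ and $p_1=0$. Suppose that $s-1$ nodes and columns have been chosen. Let $\Pi$ be the orthogonal projection onto the span of these columns and of the vectors received so far. Its rank is at most $2N$. Put
\[
Z_{s-1}=\exp\Big(\tau^{-1}\sum_{r<s}p_rp_r^T\Big).
\]
If $u$ is the vector of a random child of the current node and $p=\Pi u$, then $\E\,pp^T\preceq(2/m)\Pi$ by Lemma~\ref{lem:tree}(b). Two applications of Markov's inequality give a child, with vector $u_s$, for which $p_s=\Pi u_s$ satisfies
\[
\|p_s\|_2^2\le\tau,\qquad p_s^TZ_{s-1}p_s\le\frac6m\tr Z_{s-1}.
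\]
Move to this child and set $v_s=(u_s-p_s)/\|u_s-p_s\|_2$. This vector has the orthogonality required by Algorithm~\ref{alg:adv}.

The Golden--Thompson inequality, $\tr e^{S+S'}\le\tr(e^Se^{S'})$ for symmetric matrices, gives
\[
\tr Z_s\le\tr\{Z_{s-1}(I+2p_sp_s^T/\tau)\}\le(1+1/N)\tr Z_{s-1}.
\]
Hence $\tr Z_N\le em$, and so $\|\sum_sp_sp_s^T\|_2\le\tau\log(em)$. Let $\pi$ be the branch followed. Since $u_s=p_s+(1-\|p_s\|_2^2)^{1/2}v_s$ and the $v_s$ are orthonormal,
\[
\|U_\pi-V\|_2\le\sqrt{\tau\log(em)}+\tau\le1/d
\]
for large $C$. By Lemma~\ref{lem:cond}, $\kappa(A_V)\le\kappa$, and the solution $x^*=Vz^*$ has $\|x^*\|\le3\zeta$. Finally, \eqref{eq:blind} and \eqref{eq:tail} give
\[
\|\hat x-x^*\|\ge\|R_{T+1}V^T(\hat x-x^*)\|_2=\|R_{T+1}z^*\|_2\ge10\epsilon\|x^*\|.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:dim}
There is a constant $c$ such that, if $\kappa\ge2^{10}$, $0<\epsilon\le10^{-3}$ and $\kappa\log(1/\epsilon)\le cm/\log^2m$, then some norm on $\R^m$ has the following property. Every deterministic method that attains \eqref{eq:goal} whenever $\kappa(A)\le\kappa$ uses
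\[
\Omega\big(\sqrt{\kappa m\log(1/\epsilon)}\,/\log m\big)
\]
products in the worst case.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:det} with $d^4=cm/\{\kappa\log(1/\epsilon)\log^2m\}$.
\end{proof}

\subsection{Randomized methods}

The hidden columns cannot be made orthogonal to a random query. Instead we choose the branch at random and add Gaussian noise. The next lemma gives two bounds on what a method can learn. The first is useful for weak noise and the second for strong noise.

\begin{lemma}\label{lem:info}
Take a tree from Lemma~\ref{lem:tree}, a banded $N\times N$ matrix $H$, $\sigma>0$ and $T\le n-2$. Let $U=U_\pi$ for a uniformly random branch $\pi$. Let $W$ be an independent $m\times m$ matrix with independent normal entries of mean $0$ and variance $1/m$. Suppose that a randomized method uses $T$ products with $B=UHU^T+\sigma W$ or its transpose, and returns $\hat x$. Put $\Gamma=\|H\|_2^2/\sigma^2$ and $\Delta=\|R_{T+1}U^T\hat x\|_2^2/\|\hat x\|_2^2$, with $0/0=0$. Then
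\begin{align}
\E\,\Delta&\le\frac{2N}\lambda\Big(1+\frac{\Gamma Nm}\lambda\Big)^T,\label{eq:weak}\\
\PP(\Delta>20N/m)&\le0.1+\sqrt{\Gamma NT}.\label{eq:strong}
\end{align}
\end{lemma}

\begin{proof}
By conditioning on its random choices, we may assume that the method is deterministic. By Gram--Schmidt orthogonalization, we may also assume that its queries to $B$ are orthonormal, and likewise its queries to $B^T$.

Suppose that step $t$ asks for $Bq_t$. Let $\Pi_t$ be the projection onto the orthogonal complement of the earlier queries to $B^T$. The vector $(I-\Pi_t)Bq_t$ is already known, so we may regard $y_t=\Pi_tBq_t$ as the answer. The linear functionals of $W$ that it reveals are orthogonal to all those revealed before. Therefore, given $\pi$ and the earlier answers, $y_t$ is normal with mean $\Pi_tUHU^Tq_t$ and covariance $(\sigma^2/m)\Pi_t$. A query to $B^T$ is treated in the same way, with the two sides exchanged and $H^T$ in place of $H$.

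Let $\PP$ be the law of $(\pi,y_1,\ldots,y_T)$. Define a second law $\QQ$ by changing the mean at step $t$ to $\Pi_tUHP_{wt}U^Tq_t$. Let $q_{T+1}$ be a unit vector of which $\hat x$ is a multiple, and put $\Delta_t=\|R_tU^Tq_t\|_2^2$, so that $\Delta\le\Delta_{T+1}$.

Since $H$ is banded, the new mean at step $t$ involves only the first $t+1$ levels of $U$. Under $\QQ$, the conditional law of $q_t$ given $\pi$ thus depends only on the first $wt$ nodes. So for $s>wt$, given $q_t$ and the first $s-1$ nodes, node $s$ is a uniformly chosen child. Lemma~\ref{lem:tree}(b) and Jensen's inequality yield
\begin{equation}\label{eq:Q}
\E_\QQ\Delta_t\le2N/m,\qquad\E_\QQ\exp(\lambda\Delta_t/N)\le3\qquad(1\le t\le T+1).
\end{equation}
The two means at step $t$ differ by a vector of squared length at most $2\|H\|_2^2\Delta_t$. Hence the conditional Kullback--Leibler divergence at this step is at most $\Gamma m\Delta_t$, in either direction.

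By the chain rule and \eqref{eq:Q}, $\KL(\QQ,\PP)\le2\Gamma NT$. Markov's inequality under $\QQ$ and Pinsker's inequality now give \eqref{eq:strong}.

For \eqref{eq:weak}, let $D_t$ be $\KL(\PP,\QQ)$ restricted to $(\pi,y_1,\ldots,y_t)$, so that $D_0=0$. The entropy inequality $\E_\PP f\le\KL(\PP,\QQ)+\log\E_\QQ e^f$, with \eqref{eq:Q}, gives
\[
\E_\PP\Delta_t\le\frac N\lambda(D_{t-1}+2).
\]
By the chain rule, $D_t+2\le(1+\Gamma Nm/\lambda)(D_{t-1}+2)$. Iterate this inequality, and use the preceding one with $t=T+1$.
\end{proof}

\begin{theorem}\label{thm:rand}
Assume \eqref{eq:par}, and let $m$ be sufficiently large in terms of $\kappa$, $d$ and $\epsilon$. There are a norm on $\R^m$ of distortion at most $d$ and a vector $b$ such that every randomized method with $T$ products violates \eqref{eq:goal}, with probability greater than $1/2$, for some $A$ with $\kappa(A)\le\kappa$.
\end{theorem}

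\begin{proof}
We fix below a number $\eta\le\min(\epsilon,1/d)$ that does not depend on $m$. Let $J$ be the largest integer with $C_0\eta^{-2}N\log J\le m$. For large $m$ we have $J\ge m^4$, so Lemma~\ref{lem:tree} applies. Moreover, $m/\lambda$ stays bounded as $m\to\infty$. Use the norm \eqref{eq:norm} and the random matrix
\[
A=I+U(G-I)U^T+\eta W,
\]
with $U$ and $W$ as in Lemma~\ref{lem:info}. Products with $A$ and with $A-I$ give the same information. By \eqref{eq:weak}, $\E\,\Delta\to0$ as $m\to\infty$, uniformly over all methods.

The event $\|W\|_2\le3$ has probability at least $1-2e^{-m/2}$ \cite[Corollary 5.35]{Ver}. Let $V=U(U^TU)^{-1/2}$, so that $V^TV=I$ and $\|V-U\|_2\le\eta$. On that event,
\[
\|A-A_V\|\le3d\eta(\|G-I\|_2+1),\qquad\|b-Ve_1\|\le d\eta .
\]
Lemma~\ref{lem:cond} gives $\|A_V^{\pm1}\|\le14\rho<\sqrt\kappa$. We can therefore fix $\eta$, depending only on $\kappa,d,\epsilon$, so small that on this event
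\[
\kappa(A)\le\kappa,\qquad\|x^*-Vz^*\|\le\epsilon\zeta,\qquad\|x^*\|\le4\zeta .
\]
Suppose that \eqref{eq:goal} also holds. Then $\|\hat x-Vz^*\|_2\le5\epsilon\zeta$, which implies $\|\hat x\|_2\le2\zeta$ and $\|U^T\hat x-z^*\|_2\le7\epsilon\zeta$. By \eqref{eq:tail}, $\|R_{T+1}U^T\hat x\|_2\ge23\epsilon\zeta$, and so $\Delta\ge\epsilon^2$. The probability of this tends to zero. For large $m$, the conditional probability of success given $\|W\|_2\le3$ is thus below $1/2$. The same then holds for some fixed $A$ in that event.
\end{proof}

\subsection{General linear systems}\label{ssec:general}

When \eqref{eq:ls} has no solution, one minimizes the residual. When it has many, one may ask for the solution of least norm. For a matrix between two normed spaces, we use the condition number of \cite{Demko,Sh16},
\[
\kappa(A)=\|A\|\sup_{0\ne y\in\operatorname{range}A}\frac{\min\{\|x\|:Ax=y\}}{\|y\|}.
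\]
These problems allow strong noise, and polynomial dimension is enough even against randomized methods.

\begin{theorem}\label{thm:rect}
Let $1\le\alpha<\kappa$. There is $c=c(\alpha,\kappa)>0$ such that the following statements hold for all sufficiently large $m$, with $T=\lfloor c(m/\log m)^{1/5}\rfloor$. In each statement, the norms on $\R^m$ and $\R^{2m}$ and the vector $b$ are suitably chosen and do not depend on the method.
\begin{enumerate}
\item[(a)] For every randomized method with $T$ products there is an injective $2m\times m$ matrix with $\kappa(A)\le\kappa$ such that $\|A\hat x-b\|>\alpha\min_x\|Ax-b\|$ with probability greater than $1/2$.
\item[(b)] For every such method there is a surjective $m\times2m$ matrix with $\kappa(A)\le\kappa$ such that, with probability greater than $1/2$, the output is not a solution of norm at most $\alpha\min\{\|x\|:Ax=b\}$.
\end{enumerate}
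\end{theorem}

\begin{proof}
Choose $\omega>0$ so that $\kappa_0=\sqrt{1+\omega^2}/\omega$ lies strictly between $\alpha$ and $\kappa$. Let $\delta\in(0,1)$ be small in terms of $\alpha$ and $\kappa$. Take $w=1$, $N=n=T+2$, $J=m^4$ and $\eta=\delta/(10\sqrt N)$. For small $c$ and large $m$ we have
\begin{equation}\label{eq:m5}
m\ge C\delta^{-2}N^5\log m
\end{equation}
with $C$ as large as we wish. In particular, Lemma~\ref{lem:tree} applies.

For a node $v$, let $g_v$ be the sum of the vectors on the path from the root to $v$. Then $\|g_v\|_2^2\le2N$. Let $\|y\|_Y=\max_v|g_v^Ty|$, and let $\|\cdot\|_X$ be the dual norm, whose unit ball is the convex hull of the vectors $\pm g_v$. In Lemma~\ref{lem:info}, take $H=L_1$ and $\sigma=20N$, and write $U=(u_1,\ldots,u_N)$.

Let $k(v)\ge1$ be the number of nodes that the path to $v$ shares with the random branch, and put $\one_k=e_1+\cdots+e_k$. By Lemma~\ref{lem:tree}(a),
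\begin{equation}\label{eq:gv}
\|U^Tg_v-\one_{k(v)}\|_2\le\delta/10 .
\end{equation}
We have $H^T\one_k=e_k$, $\|H\one_k\|_2\le\sqrt2$ and $\|H\|_2\le2$. Hence $g_{v'}^TUHU^Tg_v$ is within $\delta/2$ of the indicator of $k(v')\le k(v)$. Each $\sigma g_{v'}^TWg_v$ is centered normal with variance at most $4\sigma^2N^2/m$, and there are at most $J^{2N}$ pairs of nodes. By \eqref{eq:m5} and a union bound, with probability at least $0.99$,
\begin{equation}\label{eq:Bv}
\big|g_{v'}^TBg_v-1\{k(v')\le k(v)\}\big|\le\delta\qquad\text{for all }v,v'.
\end{equation}
By \eqref{eq:strong}, with probability at least $0.79$ we have both \eqref{eq:Bv} and $\Delta\le20N/m$. We work on this event, and consider
\[
f(x)=\big(\|Bx-u_1\|_Y^2+\omega^2\|x\|_X^2\big)^{1/2}.
\]

Let $g=U\one_N$ be the sum along the random branch. By \eqref{eq:gv} and \eqref{eq:Bv}, both $g_v^Tu_1$ and $g_v^TBg$ are within $\delta$ of $1$ for every $v$. Taking $t=1/(1+\omega^2)$, we get
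\begin{equation}\label{eq:opt}
\min f\le f(tg)\le\{(1-t)^2+\omega^2t^2\}^{1/2}+2\delta=\kappa_0^{-1}+2\delta .
\end{equation}
Similarly, both $g^TBg_v$ and $u_N^Tg_v$ are within $\delta$ of $1\{k(v)=N\}$. By convexity, $|g^TBx-u_N^Tx|\le2\delta\|x\|_X$ for all $x$. The bound on $\Delta$ gives
\[
|u_N^T\hat x|\le\sqrt{20N/m}\,\sqrt{2N}\,\|\hat x\|_X\le\delta\|\hat x\|_X .
\]
Therefore $\|B\hat x-u_1\|_Y\ge g^T(u_1-B\hat x)\ge1-\delta-3\delta\|\hat x\|_X$. By the Cauchy--Schwarz inequality,
\[
f(\hat x)\ge(1-\delta)(1+9\delta^2/\omega^2)^{-1/2}.
\]
For small $\delta$, this and \eqref{eq:opt} imply $f(\hat x)>\alpha\min f$.

It remains to interpret $f$. Give a direct sum of $X$ and $Y$ the Eu\-clid\-ean combination of the two norms. For (a), take
\[
A=\begin{pmatrix}B\\ \omega I\end{pmatrix}:X\to Y\oplus X,\qquad b=\begin{pmatrix}u_1\\0\end{pmatrix},
\]
so that $\|Ax-b\|=f(x)$. For (b), take $A=(B\ \ \omega I):X\oplus Y\to Y$ and $b=u_1$. A solution whose first component is $x$ then has norm $f(x)/\omega$. In both cases a product with $A$ or $A^T$ costs one product with $B$ or $B^T$. By \eqref{eq:Bv}, $\|B\|_{X\to Y}\le1+\delta$, so that
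\[
\kappa(A)\le\sqrt{(1+\delta)^2+\omega^2}\,/\omega\le\kappa
\]
for small $\delta$. Averaging over the matrices that satisfy \eqref{eq:Bv} completes the proof.
\end{proof}

\subsection{Illustration: the $\ell_1$ and $\ell_\infty$ norms}

The norms used so far were built for the purpose. A version of the same construction fits inside $\ell_1$, the norm used in \cite{CW}, and inside $\ell_\infty$. Nested sets of coordinates take the place of the tree.

\begin{theorem}\label{thm:l1}
Let $p\in\{1,\infty\}$ and $625\le\kappa\le m^{1/7}$. There is a vector $b$ such that, for every deterministic method with at most $\kappa(\log m)/2500$ products, some $A$ with $\|A\|_p\|A^{-1}\|_p\le\kappa$ gives $\|\hat x-x^*\|_p\ge\|x^*\|_p/8$.
\end{theorem}

\begin{proof}
Put $\theta=\kappa/625$, $n=\lfloor\frac12\theta\log m\rfloor$ and $T=n-1-\lceil\theta\rceil$. The assumptions give $T\ge\frac14\theta\log m$ and $m\ge10n^3e^{n/\theta}$. We may assume that the method uses exactly $T$ products.

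\emph{The banded system.} For $\beta\ge1$ and $r\in\R^n$, let
\[
\|r\|_{[\beta]}=\max\Big\{\|r\|_\infty,\ \beta^{-1}\max_t|r_1+\cdots+r_t|\Big\}.
\]
This equals $\|r\|_\infty$ when $\beta\ge n$. Let $h$ be the least integer with $2^h\theta\ge n$, and put $w=h+1\le n$. In this proof, $\|z\|_E=\max_{0\le j\le h}\|z^{(j)}\|_{[2^j\theta]}$.

Take $M=\sqrt\theta\,L_1$ if $p=\infty$ and $M=\sqrt\theta\,L_1^T$ if $p=1$. In both cases the partial sums of $Mx$ telescope, and
\[
(2\sqrt\theta)^{-1}\|x\|_\infty\le\|Mx\|_{[\theta]}\le2\sqrt\theta\,\|x\|_\infty .
\]
So the banded matrix $G$ defined by \eqref{eq:G} satisfies $\|G^{\pm1}\|_E\le2\sqrt\theta$.

\emph{The columns of $V$.} Give each of the $w$ components its own set $S_0$ of $\lfloor m/w\rfloor$ coordinates, these sets being disjoint. Consider component $j$, and let $\beta=2^j\theta\le2n$. In Algorithm~\ref{alg:adv}, choose its column $v_t$ in level $t$ to be a vertex of the following polytope. It consists of the vectors that are supported on $S_{t-1}$, have entries in $[-1,1/\beta]$, sum to zero, and are orthogonal to the vectors received so far. Let $S_t\subseteq S_{t-1}$ be the set on which $v_t=1/\beta$. The earlier columns are constant on $S_{t-1}$, so $v_t$ is orthogonal to them.

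Write $a=|S_{t-1}|$. There are at most $T+2\le n$ equality constraints, so at most $n$ entries of $v_t$ on $S_{t-1}$ lie strictly between $-1$ and $1/\beta$. Summing $1+v_t$ over $S_{t-1}$ gives
\[
|S_t|\ge\frac a{1+1/\beta}-n\ge e^{-1/\theta}a-n .
\]
Since $|S_0|\ge5n^2e^{n/\theta}$, all the sets have size at least $4n^2$. Summing $(1+v_t)(1/\beta-v_t)$ gives
\[
\|v_t\|_2^2=(1-\nu)a/\beta,\qquad0\le\nu\le n\beta/a\le1/2 .
\]
Also $\|v_t\|_1\le2a/\beta$. Thus $v_t'=v_t/\|v_t\|_2^2$, which is a row of $V^+$, satisfies
\[
\|v_t'\|_1\le4,\qquad\|v_t'/\beta-v_t/a\|_1\le4n/a .
\]
Let $\mu_t$ be the uniform probability vector on $S_t$. The probability vector $\mu_{t-1}+v_t/a$ is constant on $S_t$ and has mass at most $2n/a$ elsewhere. It is therefore within $4n/a$ of $\mu_t$ in $\ell_1$. Telescoping gives $\|\sum_{s\le t}v_s'\|_1\le4\beta$ for every $t$. On the other hand, each nonzero entry of $\sum_tr_tv_t$ has the form $\beta^{-1}\sum_{s<t}r_s+\xi r_t$ with $|\xi|\le1$. We conclude that
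\begin{equation}\label{eq:Vinf}
\|V^+x\|_E\le4\|x\|_\infty,\qquad\|Vz\|_\infty\le2\|z\|_E .
\end{equation}
By \eqref{eq:AV}, $\|A_V^{\pm1}\|_\infty\le1+8(2\sqrt\theta+1)\le25\sqrt\theta=\sqrt\kappa$.

\emph{The error.} For $p=\infty$, take $A=A_V$ and let $b$ be the column $v_1$ of component $0$. Then $x^*=\theta^{-1/2}\sum_tv_t$, summed over component $h$, and $\|x^*\|_\infty\le2\theta^{-1/2}$. By \eqref{eq:blind}, $V^+(x^*-\hat x)$ has an entry $\theta^{-1/2}$ in level $n$. So \eqref{eq:Vinf} gives $\|\hat x-x^*\|_\infty\ge\theta^{-1/2}/4$.

For $p=1$, take $A=A_V^T$, which has $\|A^{\pm1}\|_1\le\sqrt\kappa$, and let $b$ be the vector $v_1'$ of component $h$. Then $x^*=\theta^{-1/2}\sum_tv_t'$, summed over component $0$, and $\|x^*\|_1\le4\theta^{1/2}$. Let $g$ be the sum of the last $k=\lceil\theta\rceil$ columns of component $0$. Then $g^T\hat x=0$ by \eqref{eq:blind}, while $g^Tx^*=k\theta^{-1/2}$ and $\|g\|_\infty\le2k/\theta$. Hence $\|\hat x-x^*\|_1\ge\theta^{1/2}/2$.

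In both cases $b$ is determined by level $1$, which is chosen before the method runs.
\end{proof}

\section{Comparison with iterative methods}\label{sec:comp}

Table~\ref{tab} places the lower bounds for square systems next to the upper bounds. The latter follow from standard facts about CG, and we include the short argument.

\begin{table}[h]
\centering
\caption{Worst-case number of products for square systems, up to constant factors. The lower bounds in the last three rows hold under the assumptions of Theorems~\ref{thm:det} and \ref{thm:rand} and Corollary~\ref{cor:dim}.}\label{tab}
\medskip
\begin{tabular}{l|lll}
\hline
Norms & Methods & Lower bound & Upper bound\\
\hline
Euclidean \cite{DEM} & randomized & $\kappa\log(1/\epsilon)$ & $\kappa\log(1/\epsilon)$\\
Distortion $d$, large $m$ & randomized & $\kappa d^2\log(1/\epsilon)$ & $\kappa d^2\log(d/\epsilon)$\\
Distortion $d$, polynomial $m$ & deterministic & $\kappa d^2\log(1/\epsilon)$ & $\kappa d^2\log(d/\epsilon)$\\
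All norms on $\R^m$ & deterministic & $\{\kappa m\log(1/\epsilon)\}^{1/2}/\log m$ & $\{\kappa m\log(m/\epsilon)\}^{2/3}$\\
\hline
\end{tabular}
\end{table}

\subsection{Conjugate gradient method}

\begin{theorem}\label{thm:upper}
Let $\kappa(A)\le\kappa$ and $0<\epsilon\le1/2$. A deterministic method attains \eqref{eq:goal} with $O(\kappa d^2\log(d/\epsilon))$ products if the norm has distortion at most $d$. For every norm on $\R^m$, a deterministic method attains it with $O(\{\kappa m\log(m/\epsilon)\}^{2/3})$ products.
\end{theorem}

\begin{proof}
Let $\sigma_1\ge\cdots\ge\sigma_m$ be the singular values of $A$. Apply CG to $AA^Ty=b$ from $y=0$, and put $x=A^Ty$. Each step costs two products, and the iterates minimize $\|x-x^*\|_2$ over the Krylov space. Compare them with a Chebyshev polynomial multiplied by $j$ linear factors that vanish at $\sigma_1^2,\ldots,\sigma_j^2$, as in \cite{AL}. This gives
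\begin{equation}\label{eq:cg}
\|x_{j+k}-x^*\|_2\le2\exp(-2k\sigma_m/\sigma_{j+1})\|x^*\|_2\qquad(0\le j<m).
\end{equation}
Under \eqref{eq:dist} we have $\sigma_1/\sigma_m\le\kappa d^2$, and $j=0$ gives the first claim.

For the second, use John's theorem \cite{Ball}. After a linear change of coordinates, $\|x\|\le\|x\|_2\le\sqrt m\|x\|$, and $I=\sum_ic_iu_iu_i^T$ with $c_i>0$, $\sum_ic_i=m$ and each $u_i$ of dual norm $1$. Then
\[
\sum_l\sigma_l^2=\sum_ic_i\|A^Tu_i\|_2^2\le m\|A\|^2,\qquad\sigma_m^{-1}\le\sqrt m\,\|A^{-1}\| .
\]
Thus $\sigma_{j+1}/\sigma_m\le\kappa m/\sqrt j$. Take $j=k=\lceil\{\kappa m\log(2m/\epsilon)\}^{2/3}\rceil$ in \eqref{eq:cg}. If this exceeds $m-1$, CG has already terminated with the exact solution.
\end{proof}

\subsection{Other methods}

Theorems~\ref{thm:det} and \ref{thm:l1} cover GMRES, Bi-CGSTAB and CG on the normal equations. They also cover nonlinear iterations based on duality maps or mirror maps, and any preconditioner built deterministically from the norm and from earlier products. In $\ell_1$ and $\ell_\infty$, Theorem~\ref{thm:l1} shows that the factor $\log m$ in the solvers of \cite{Sh16} cannot be removed by a deterministic method of this kind, even for square systems with fixed $\kappa\ge625$.

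The bounds do not cover methods that use the entries of $A$ in other ways. For a signed matrix, the EM algorithm of \cite{CW} multiplies separately by the positive and negative parts, and area-convex methods \cite{Sh17} multiply by the matrix of absolute values. Our hard matrices are signed and in general dense. The results therefore say that any advantage of such methods over these bounds must come from their additional access to $A$.

\section{Discussion}\label{sec:disc}

We have determined the dimension-free cost of solving $Ax=b$ in terms of the condition number and the distortion of the norm. For $\kappa\ge2^{10}$ and $\epsilon\le\min(10^{-3},1/d)$, it is of order $\kappa d^2\log(1/\epsilon)$, with or without randomization. Since the relative error is at most $\kappa$ times the relative residual, the lower bounds for square systems also hold for the residual, with tolerance $\epsilon/\kappa$.

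Three limitations should be noted. First, Theorem~\ref{thm:rand} uses a dimension exponential in $T$, and we make no claim about randomized methods for square systems in polynomial dimension. Second, for fixed $\kappa$ and $\epsilon$, our bounds leave the deterministic cost on $\R^m$ between $m^{1/2}$ and $m^{2/3}$, up to logarithmic factors. Third, we have not tried to optimize the threshold $2^{10}$ or the exponent $1/5$. Some threshold on $\kappa$ is needed for square systems. If $\kappa(A)=1$, then $A$ is a multiple of an orthogonal matrix in John's coordinates, and one step of CG solves the system.

\begin{thebibliography}{99}

\bibitem{AL} O. Axelsson and G. Lindskog (1986). On the rate of convergence of the preconditioned conjugate gradient method. \emph{Numerische Mathematik}, 48:499--523.

\bibitem{Ball} K. Ball (1997). An elementary introduction to modern convex geometry. In \emph{Flavors of Geometry}, pages 1--58. Cambridge University Press.

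\bibitem{CW} M. Chae and S. G. Walker (2016). An EM based iterative method for solving large sparse linear systems. arXiv:1609.00670.

\bibitem{Demko} S. Demko (1986). Condition numbers of rectangular systems and bounds for generalized inverses. \emph{Linear Algebra and its Applications}, 78:199--206.

\bibitem{DMS} S. Demko, W. F. Moss and P. W. Smith (1984). Decay rates for inverses of band matrices. \emph{Mathematics of Computation}, 43:491--499.

\bibitem{DEM} M. Derezi\'nski, E. N. Epperly and R. A. Meyer (2026). The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.

\bibitem{DK} J. Diakonikolas and G. Kornowski (2026). Nearly-tight oracle complexity of packing and covering linear programs. arXiv:2611.30805.

\bibitem{Gluskin} E. D. Gluskin (1981). Diameter of the Minkowski compactum is approximately equal to $n$. \emph{Functional Analysis and its Applications}, 15:57--58.

\bibitem{GN} C. Guzm\'an and A. Nemirovski (2015). On lower complexity bounds for large-scale smooth convex optimization. \emph{Journal of Complexity}, 31:1--14.

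\bibitem{James} R. C. James (1974). A separable somewhat reflexive Banach space with nonseparable dual. \emph{Bulletin of the American Mathematical Society}, 80:738--743.

\bibitem{KS} G. Kornowski and O. Shamir (2025). The oracle complexity of simplex-based matrix games: linear separability and Nash equilibria. In \emph{Conference on Learning Theory}.

\bibitem{Nem} A. S. Nemirovsky (1992). Information-based complexity of linear operator equations. \emph{Journal of Complexity}, 8:153--175.

\bibitem{NY} A. S. Nemirovsky and D. B. Yudin (1983). \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley.

\bibitem{SLS} F. Sch\"opfer, A. K. Louis and T. Schuster (2006). Nonlinear iterative methods for linear ill-posed problems in Banach spaces. \emph{Inverse Problems}, 22:311--329.

\bibitem{Shamir} O. Shamir (2026). A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874.

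\bibitem{Sh16} J. Sherman (2016). Generalized preconditioning and network flow problems. arXiv:1606.07425.

\bibitem{Sh17} J. Sherman (2017). Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. In \emph{ACM Symposium on Theory of Computing}.

\bibitem{SER} M. Simchowitz, A. El Alaoui and B. Recht (2018). Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. In \emph{ACM Symposium on Theory of Computing}.

\bibitem{Ver} R. Vershynin (2012). Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing: Theory and Applications}, pages 210--268. Cambridge University Press.

\bibitem{WX} A. Wigderson and D. Xiao (2008). Derandomizing the Ahlswede--Winter matrix-valued Chernoff bound using pessimistic estimators, and applications. \emph{Theory of Computing}, 4:53--76.

\bibitem{WF} W. Wu and C. Fang (2026). Randomized matvec lower bounds for simplex-based matrix games. arXiv:2610.02095.

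\end{thebibliography}

\end{document}
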